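# A short proof of an exponential inequality for bounded negatively associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the exponential inequality and almost sure rate of Jabbari, Jabbari and Azarnoosh for uniformly bounded, negatively associated random variables. The definition of negative association compares the tail of the sum at two neighbouring levels, and a one-line induction turns this into a Gaussian bound. No moment generating function, blocking or covariance condition is used.

**AMS subject classifications:** Primary 60E15; secondary 60F15.
**Keywords and phrases:** Exponential inequality, Negative association, Tail recursion.

**Contents**

1. Introduction
2. Definitions, notation and statement of the main result
3. Preliminary result and proof of the theorem
4. Examples

## 1. Introduction

Exponential bounds for sample means are a standard source of almost sure convergence rates. For bounded independent variables the classical bound is Hoeffding's [6]. Ioannides and Roussas [7] treated positively associated variables under a covariance condition. Jabbari, Jabbari and Azarnoosh [8, Theorem 2.1] gave a counterpart for uniformly bounded variables that are negatively associated (NA) in the sense of Joag-Dev and Proschan [9]. They cut the sum into alternating blocks and estimate covariances between exponentials of the block sums.

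The simplest earlier route to that theorem known to us is the observation that Hoeffding's proof remains valid under negative association; see Dubhashi and Ranjan [4], and Shao [12] for a more general comparison. That route has three parts:

- an induction on the number of variables, giving $\mathrm E\prod_i e^{\lambda X_i}\le\prod_i\mathrm Ee^{\lambda X_i}$;
- an analytic estimate of each factor, such as Hoeffding's lemma;
- Markov's inequality and a choice of $\lambda$.

Related bounds were obtained by Amini and Bozorgnia [1] and, for unbounded variables, by Sung [13]. Other proofs of Chernoff-type bounds replace exponential moments by moments of products; see [10, 11].

The proof below needs neither the product inequality nor an estimate of its factors, and it has no parameter to optimize. It rests on the inequality
$$t\,\mathrm P(T\ge t)\le \mathrm ET\cdot\mathrm P(T\ge t-1),\qquad t>0, \tag{1.1}$$
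for a sum $T$ of NA variables with values in $[0,1]$.

This recursion and the idea of iterating it come from Arratia and Baxendale [2, Lemma 2.1 and Theorem 1.1]. Following Ghosh and Goldstein [5], they assume a bounded size bias coupling, which they construct for sums of independent bounded nonnegative variables. Sums of NA indicators are also known to satisfy that assumption; see Daly [3, Section 2] and the references there. Both [2, Corollary 1.1] and [3, Corollary 2.9] derive their exponential bounds through moment generating functions.

Our contribution is the proof, since the conclusions also follow from Hoeffding's method. We read (1.1) directly from the definition of negative association, for real-valued summands and without a coupling. We then pass from it straight to a Gaussian bound, using only $1-x\le e^{-x}$.

Section 2 states the theorem, Section 3 proves it from a single lemma, and Section 4 gives examples. All limits are as $n\to\infty$.

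## 2. Definitions, notation and statement of the main result

**Definition 2.1.** Random variables $X_1,\dots,X_n$ are NA if
$$\operatorname{Cov}\big(f(X_i,\,i\in A),\ g(X_j,\,j\in B)\big)\le0 \tag{2.1}$$
for all disjoint $A,B\subset\{1,\dots,n\}$ and all coordinatewise nondecreasing $f,g$ for which the covariance exists. A sequence is NA if each of its finite subfamilies is.

**Assumptions**

(A1) The sequence $\{X_i,\ i\ge1\}$ is NA.

(A2) There is a constant $M>0$ such that $|X_i|\le M/2$ for every $i$.

As in [8], fix $\alpha>1$ and positive integers $p_n\to\infty$, and put
$$r_n=\Big\lfloor\frac n{2p_n}\Big\rfloor,\qquad \bar S_n=\frac1n\sum_{i=1}^n(X_i-\mathrm EX_i),\qquad \varepsilon_n=\Big(\frac{\alpha M^2\log n}{2r_n}\Big)^{1/2}.$$
Whenever $\varepsilon_n$ appears, it is understood that $n\ge2$ and $r_n\ge1$, so that it is defined and positive.

**Theorem 2.1.** *Under (A1) and (A2), for all $n\ge1$ and $\varepsilon>0$,*
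$$\mathrm P(|\bar S_n|\ge\varepsilon)\le2\exp\Big(-\frac{n\varepsilon^2}{2M^2}\Big). \tag{2.2}$$
*In particular,*
$$\mathrm P(|\bar S_n|\ge\varepsilon_n)\le2\exp(-c\,r_n\varepsilon_n^2),\qquad c=\frac2{9M^2}. \tag{2.3}$$
*Moreover, almost surely, $\bar S_n=O\big((\log n/n)^{1/2}\big)$ and $\bar S_n/\varepsilon_n\to0$. Thus $\bar S_n\to0$ a.s. at the rate $1/\varepsilon_n$, for every choice of $p_n$ as above.*

**Remark 2.1.** This gives the inequality and the rate of [8, Theorem 2.1], with the same $c$, with $C_0=2$ and with no threshold $n_0$. The covariance invariance and the covariance proviso assumed there are not needed. The choice of $r_n$ described at the end of that theorem is recovered in Remark 3.1.

## 3. Preliminary result and proof of the theorem

**Lemma 3.1.** *Let $Z_1,\dots,Z_n$ be NA with values in $[0,1]$. Put $T=\sum_iZ_i$, $\mu=\mathrm ET$ and $G(s)=\mathrm P(T\ge\mu+s)$. Then, for every real $s\ge-1$,*
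$$G(s)\le e^{-s(s+1)/(2n)}. \tag{3.1}$$

*Proof.* Let $s>0$ and $t=\mu+s$. The event $A_i=\{T-Z_i\ge t-1\}$ contains $\{T\ge t\}$ and is contained in $\{T\ge t-1\}$. Its indicator is a nondecreasing function of the variables other than $Z_i$. Hence, using (2.1) for the third inequality,
$$t\,G(s)\le\mathrm E\big[T\,\mathbf 1_{\{T\ge t\}}\big]\le\sum_{i=1}^n\mathrm E[Z_i\mathbf 1_{A_i}]\le\sum_{i=1}^n\mathrm EZ_i\,\mathrm P(A_i)\le\mu\,G(s-1). \tag{3.2}$$
If $t\le n$, then $\mu/t=1-s/t\le e^{-s/n}$. If $t>n$, then $G(s)=0$. In both cases
$$G(s)\le e^{-s/n}\,G(s-1). \tag{3.3}$$
Now (3.1) holds on $[-1,0]$, where its right side is at least $1$. For $s>0$, (3.3) carries it from $s-1$ to $s$, because $(s-1)s+2s=s(s+1)$. ∎

*Proof of Theorem 2.1.* For either fixed sign, the variables $Z_i=\frac12\pm X_i/M$ take values in $[0,1]$ and are NA. (For the minus sign, apply (2.1) to the nondecreasing functions $-f(-x)$ and $-g(-x)$.) Since $T-\mu=\pm n\bar S_n/M$, Lemma 3.1 with $s=n\varepsilon/M$ gives (2.2). Then (2.3) follows from $n\ge2r_n$.

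At $\varepsilon=2M(\log n/n)^{1/2}$, the right side of (2.2) is $2n^{-2}$. By the Borel–Cantelli lemma and $n\ge2p_nr_n$, almost surely for all large $n$,
$$|\bar S_n|<2M\Big(\frac{\log n}n\Big)^{1/2}\le\frac{2\,\varepsilon_n}{(\alpha p_n)^{1/2}}.$$
As $p_n\to\infty$, the remaining assertions follow. ∎

**Remark 3.1.** The "optimal" $r_n$ of [8] is the best one allowed by the covariance condition (3.30) of that paper. With $\gamma_n=-\operatorname{Cov}(X_{p_n},X_{2p_n+1})$, the condition reads
$$\gamma_n\le\exp\Big\{-\frac{4(M+1)}M\Big(\frac{\alpha\,r_n\log n}2\Big)^{1/2}\Big\}.$$
For $0<\gamma_n<1$, taking logarithms and squaring shows that it is equivalent to
$$r_n\le\frac1{8\alpha}\Big(\frac M{M+1}\Big)^2\frac{\log^2\gamma_n}{\log n}. \tag{3.4}$$
The rate $1/\varepsilon_n=(2r_n/(\alpha M^2\log n))^{1/2}$, which is [8, (3.31)], increases with $r_n$. Under the condition it is therefore greatest for the largest $r_n$ satisfying (3.4). Equality in (3.4) is the specification [8, (3.33)], and [8, (3.34)] is the same equation with $p_n$ written in terms of $r_n$. Theorem 2.1 holds whether or not (3.4) does.

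**Remark 3.2.** Hoeffding's method gives (2.2) with an exponent four times as large, so it remains preferable when that constant matters. Nothing is lost for the theorem of [8]: at $\varepsilon=\varepsilon_n$, the exponent in (2.2) is at least $9p_n/2$ times the one required in (2.3).

## 4. Examples

The first example revisits the two covariance classes of [8]. The second shows that the proof does not implicitly rely on the product inequality.

**Example 4.1.** Assume (A1) and (A2). For geometrically decaying covariances, [8, Example 4.1] obtains a rate of order $(n/\log^2n)^{1/3}$. For polynomially decaying covariances, [8, Example 4.2] obtains no rate. In both cases Theorem 2.1 gives the rate $(n/\log n)^{1/2}$.

**Example 4.2.** Negative association is needed only for the third inequality in (3.2). Let $B,\xi_1,\xi_2,\dots$ be independent, with $B$ uniform on $\{0,1\}$ and each $\xi_i$ uniform on $\{-1,1\}$. Put $X_i=B\xi_i$ and $M=2$. Each $X_i$ has conditional mean zero given the others. That step of (3.2) is therefore an equality for $Z_i=(1\pm X_i)/2$, and the proof applies unchanged.

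However, for $n\ge2$ and $\lambda\ne0$, strict convexity of $x\mapsto x^n$ on $(0,\infty)$ gives
$$\mathrm E\prod_{i=1}^ne^{\lambda X_i}=\frac{1+\cosh^n\lambda}2>\Big(\frac{1+\cosh\lambda}2\Big)^n=\prod_{i=1}^n\mathrm Ee^{\lambda X_i}.$$
So the first step of the usual proof fails for this sequence, which in particular is not NA.
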